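# Limits of the sensitivity of additive STDP under ceiling and floor events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sengupta, Gurumoorthy and Banerjee argued that additive spike timing dependent plasticity (STDP) amplifies infinitesimal weight perturbations when the weight bounds are ignored, and asked for a criterion for sensitivity. We include the bounds, for a spike response neuron with $m$ independent Poisson inputs, learning rate $\eta$ and relative excess of depression $\beta$. Suppose that the neuron crosses threshold transversally at intervals of at most $G$, that $\eta$ is small, and that $\eta\ge C(\beta^2+\log(G/\eta)/m)$. We prove that with high probability, after a burn-in, the perturbation matrix grows exponentially at rate at least $c\eta$ per output spike until time $e^{cm}$. Two examples show that the rate and both terms of the condition have the optimal order. If the lower weight bound is positive, all initial conditions merge exactly in expected time $e^{O(m)}$ at fixed $\eta$. For a periodically inhibited neuron with many synapses we find the exact threshold for sensitivity.

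## 1. Introduction

Under additive STDP a synapse gains weight when its input precedes an output spike and loses weight when the order is reversed. The size of the change does not depend on the weight, so a ceiling and a floor must be imposed [13].

Sengupta, Gurumoorthy and Banerjee [12] linearized these dynamics for one neuron, following the method of [1]. They observed that births and deaths of spikes act on perturbations by nonnegative matrices, and argued that the Frobenius norm of the product tends to infinity. Ceiling and floor events erase perturbations and are excluded from that argument. They were simulated with prescribed probabilities, which gave growth in one setting and decay in another, and the deciding criterion was left open.

In the neuron itself these events are produced by the same spikes that amplify the perturbation. We therefore ask: *for which parameters, at what rate, and for how long does the sensitivity survive the ceiling and the floor?*

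Earlier theory describes equilibrium weight distributions [11, 15], memory retention under hard bounds [2], and averaging limits [10]. Lyapunov spectra of plastic rate networks are studied in [3]. Long irregular transients are known in linearly stable spiking networks with fixed weights [5, 8]. We know of no earlier rigorous bound on the matrix product of [12] that includes ceiling and floor events.

### 1.1. A simple example

Consider a neuron that is released from inhibition periodically and fires once per period. Raising all weights by a small amount $\delta$ advances the spike by about $g\delta$. Let the STDP window have time constant $\tau$ and range $T$, and let the number of synapses be large.

A shift of one output spike causes shifts of later spikes until the bounds have erased it from the synapses. Let $R$ be the total later shift caused directly by a unit shift. We show that perturbations grow if $R>1$ and decay if $R<1$. For $\beta=b\sqrt\eta$ with $b>0$,
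$$R\longrightarrow \frac{g\,(1+e^{-T/\tau})}{\tau b^2}\qquad(\eta\to0).$$
An excess of depression of order $\sqrt\eta$ is thus enough to remove the sensitivity.

### 1.2. Outline of the results

The mechanism is as follows. A weight moves like a random walk with steps of order $\eta$ and drift of order $\eta\beta$. It can avoid the bounds for about $\beta^{-2}$ output spikes, while a perturbation needs about $1/\eta$ spikes to double. A neuron can also create drift by choosing when to fire, but it cannot bias many synapses at once without waiting a long time. These two sources of drift give the two terms of the condition in the abstract.

Theorem 3.1 proves the lower bound on growth. Theorem 3.2 shows that growth cannot last forever. Theorem 3.4 and Proposition 3.5 treat the example above, and show that the rate $\eta$ and the term $\beta^2$ are optimal. They also show that an exponentially growing norm need not drive two copies far apart. Theorem 3.6 uses a neuron with input-dependent inhibition to show that the remaining term is optimal.

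## 2. Phase space dynamics

We use the model of [12] with one postsynaptic kernel for all plastic synapses and equal STDP time constants. The efficacy window has length $T$, the output refractory period is $r\in(0,T]$, and the threshold is $\Upsilon>0$. Weights lie in $[w_{\min},w_{\max}]$, where $w_{\min}\ge0$ and $w_{\max}=w_{\min}+1$.

The inputs $\xi_1,\dots,\xi_m$ are independent Poisson processes of rate $\nu$ on $(0,\infty)$. With output spikes $t_1<t_2<\cdots$, the potential is
$$V(t)=\frac1m\sum_{i=1}^m\sum_{s\in\xi_i}w_i(s-)P(t-s)-\frac1m\sum_{s\in\xi_0}P_I(t-s)-J(t)+\sum_{t_k<t}P_0(t-t_k).$$
The terms satisfy the following assumptions.

- The kernels $P\not\equiv0$ and $P_I$ are nonnegative, $C^1$ on $\mathbb R$, and supported in $[0,T]$.
- The inhibitory train $\xi_0$ is an independent Poisson process of rate $\nu_0m\ge0$.
- The additional inhibition $J$ is $C^1$, with $0\le J\le B$ and $|J'|\le B$. It may depend on past inputs, but not on weights or outputs.
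- The after-hyperpolarization $P_0$ is nonpositive, nondecreasing and $C^1$ on $(0,\infty)$. It has bounded derivative and vanishes beyond $T$.

The neuron fires as soon as $V\ge\Upsilon$ and at least time $r$ has passed since its last spike.

An input spike at $s$ and an output spike at $t_k$ contribute $W(t_k-s)$ to the weight, where
$$W(x)=\eta e^{-x/\tau}\mathbf 1_{[0,T]}(x)-(1+\beta)\eta e^{x/\tau}\mathbf 1_{[-T,0)}(x).$$
The variable parameters are $m$, $\eta\in(0,1]$ and $\beta\in[-\frac12,\frac12]$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the other data.

Write $\delta_i$ for the perturbation of $w_i$ and $y_k$ for the resulting advance of $t_k$. Apart from the case of a spike delayed by refractoriness, the rules below are those of [12].

### 2.1. Birth of an output spike

Call $t_k$ *transversal* if it occurs strictly after the refractory period and $\lambda_k=V'(t_k-)>0$. Differentiating $V(t_k)=\Upsilon$ gives
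$$\lambda_ky_k=\frac1m\sum_i\sum_{s\in\xi_i}\delta_i(s-)P(t_k-s)+\sum_{l<k}P_0'(t_k-t_l)\,y_l. \tag{2.1}$$
If instead $t_k=t_{k-1}+r$ and $V(t_k)>\Upsilon$, then $y_k=y_{k-1}$. In other cases the linearization is undefined.

Each $s\in\xi_i\cap[t_k-T,t_k]$ now adds $W(t_k-s)$ to $w_i$ and $y_k|W(t_k-s)|/\tau$ to $\delta_i$.

### 2.2. Birth of an input spike

A spike $s\in\xi_i$ stores $w_i(s-)$ and $\delta_i(s-)$. Each $t_k\in[s-T,s)$ then adds $W(t_k-s)$ to $w_i$ and $y_k|W(t_k-s)|/\tau$ to $\delta_i$.

### 2.3. Death of a spike

A spike older than $T$ is discarded together with its stored perturbation.

### 2.4. Ceiling and floor events

If an update would carry $w_i$ strictly beyond a bound, then $w_i$ is set to that bound and $\delta_i$ is set to zero. We say that the synapse is *clipped*.

Perturb only the current weights at time $u$, and let $\mathbb A(u,v)$ be the matrix taking $\delta(u)$ to $\delta(v)$. It is the synaptic block of the product in [12], and it is nonnegative. We take $\delta(u)=(1,\dots,1)$ and write $\bar\delta=m^{-1}\sum_i\delta_i$. Then
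$$\bar\delta(v)\le\|\mathbb A(u,v)\|_F\le m\,\bar\delta(v). \tag{2.2}$$
All $y_k$ are nonnegative, and each $\delta_i$ is nondecreasing between clippings.

## 3. Sensitivity analysis

### 3.1. A lower bound that includes the ceiling and the floor

**Theorem 3.1.** *There are $c,C>0$, independent of $\Upsilon$, with the following property. Let $G\ge1$, $\eta\le c$ and*
$$\eta\ \ge\ C\Big(\beta^2+\frac{\log(G/\eta)}m\Big). \tag{3.1}$$
*With probability at least $1-e^{-cm}$, the following holds for all initial weights and all $u<v\le e^{cm}$. Suppose that at least $C/\eta$ output spikes precede $u$, that consecutive output spikes up to time $v$ are at most $G$ apart, and that the $n$ output spikes in $(u,v]$ are transversal. Then*
$$\|\mathbb A(u,v)\|_F\ge c\,e^{c\eta n}.$$

The difficulty is that the output depends on the inputs. We handle this by showing that, for every possible output train at once, a fixed fraction of the synapses avoids both bounds for a long time.

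*Proof.* Put $N=\lceil K/\eta\rceil$, where the constant $K\ge1$ is chosen in Step 4. Asymptotic notation refers to $\eta\to0$ with $K$ fixed. By (3.1) we may assume $\beta^2N\le1$. Fix $x_1<x_2$ in $(0,T)$ and $p_0>0$ such that $P\ge p_0$ on a neighbourhood of $[x_1,x_2]$.

**Step 1: one synapse and a fixed train.** A *train* is a deterministic sequence $T\le t_0<\dots<t_{5N}$ with gaps at least $r/2$. For one Poisson input $\xi$, let $U_k$ count its points in $[t_k-T,t_k+T]$, and let $U_k^+$ count those in $[t_k-T,t_k]$. Put
$$Z_k=\sum_{s\in\xi}W(t_k-s),\qquad S_k=Z_1+\dots+Z_k .$$
Indices that differ by at least $\ell=\lceil4T/r\rceil+1$ have disjoint windows.

Let $D=M\eta\sqrt N$, for a constant $M$. Call $\xi$ *free* for the train if:

- **(a)** $S_{N-\ell}\in[5D,6D]$ and $S_{2N-\ell}-S_N\in[-3D,-2D]$.
- **(b)** $|S_k-S_{2N}|\le D$ for $2N\le k\le5N$, and some $s\in\xi$ has $t_{5N}-s\in[x_1,x_2]$.
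- **(c)** $\max_k|S_k|\le\frac14$, $\max_kU_k\le N^{1/4}$, and $\sum_{3N<k\le4N}U_k^+\ge\nu TN/2$.
- **(d)** No point of $\xi$ is within $N^{-2}$ of any $t_k$ or $t_k\pm T$.

We claim that, for small $\eta$, the input is free with probability at least some $\rho>0$ that depends on neither the train nor $K$.

We have $|\mathbb EZ_k|\le C\eta|\beta|$, so $|\mathbb E(S_k-S_j)|\le C\eta\sqrt N$. Also $\operatorname{Var}Z_k\le C\eta^2$. Kolmogorov's inequality on each residue class modulo $\ell$ gives, for each $j$,
$$\mathbb P\Big(\max_{k\ge j}|S_k-S_j-\mathbb E(S_k-S_j)|>z\Big)\le C\eta^2N/z^2. \tag{3.2}$$
The second part of (b) has a fixed positive probability. By (3.2) we can fix $M$ so large that (b) has at least half that probability.

Each sum in (a) has the form $\sum_{s\in\xi}F(s)$, where $F$ is a sum of $N-\ell$ functions $W(t_k-\cdot)$. We have $|F|\le C\eta$, and the variance $\nu\int F^2$ is at most $C\eta^2N$.

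To bound the variance from below, note that $F$ jumps down by $(2+\beta)\eta$ at each of its times $t_k$. In an interval of length $\varepsilon<r/4$, its upward jumps total at most $(2+\beta)\eta e^{-T/\tau}$. Between jumps, $|F'|\le C\eta$. For a small constant $\varepsilon$ we therefore have $F(s)-F(s+\varepsilon)\ge c\eta$ on $(t_k-\varepsilon,t_k)$. Summing over $k$ gives $\nu\int F^2\ge c\eta^2N$.

By Campbell's formula, the standardized sum has log-characteristic function $-\theta^2/2+O(|\theta|^3N^{-1/2})$. It is thus asymptotically normal, uniformly over trains. The standardized intervals in (a) lie in a fixed bounded set and have lengths bounded below. Each part of (a) therefore has probability at least $c$.

The two parts of (a) and the event (b) involve disjoint windows, so they are independent. Conditions (c) and (d) fail with probability $o(1)$, by (3.2), Poisson tails, Chebyshev's inequality and a union bound. This proves the claim.

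**Step 2: all trains at once.** For a fixed train, the probability that fewer than $\rho m/2$ inputs are free is at most $e^{-\rho m/8}$.

Consider the trains in $N^{-2}\mathbb Z$ with $t_0\le e^{c_0m}$ and gaps at most $G+1$. There are at most $\exp(c_0m+CN\log(GN))$ of them. Take $c_0$ small and the constant in (3.1) large in terms of $K$. Then, outside an event of probability $e^{-cm}$, every such train has at least $\rho m/2$ free inputs.

By Poisson tails we may also assume that each interval $(lT,(l+1)T]$ starting before $e^{c_0m}$ contains at most $2(\nu+\nu_0)Tm$ input spikes. Then every $\lambda_k$ in this period is at most a constant $\lambda_*$.

**Step 3: free synapses are not clipped.** Take an actual output spike $t_k\le v$ with $k\ge6N$. Round $t_{k-5N},\dots,t_k$ down to the grid, and let $\xi_i$ be free for the rounded train. By (d), rounding changes neither which spikes are paired nor their order. It therefore preserves the counts, and changes each partial sum by at most $C\eta N^{-2}N^{5/4}=o(D)$.

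Let $X(t)$ be the sum of all updates of synapse $i$ up to time $t$, before clipping. For $t_l\le t<t_{l+1}$, it differs from the sum of the $Z$'s up to spike $l$ only by depression that has not yet been applied. This difference is at most $C\eta U_l=o(D)$.

Normalize $X(t_{k-5N})=0$ and write $X_*=X(t_{k-4N})$. By (a), (b) and (c), up to errors $o(D)$,
$$X_*\in[5D,6D],\qquad D\le X(t)\le X_*-D\quad\text{for }t_{k-3N}\le t<t_{k+1}. \tag{3.3}$$

By (c), the oscillation of $X$ on $[t_{k-5N},t_{k+1})$ is less than $1$. So at most one of the two bounds clips the synapse after $t_{k-5N}$ in this period. With only one bound active, a floor event requires $X$ to fall below all its earlier values in the period, and a ceiling event requires it to exceed them. Both are excluded by (3.3).

We obtain a set $F_k$ of at least $\rho m/2$ synapses, each of which has:

1. no clipping in $[t_{k-3N},t_{k+1})$;
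2. an input spike $s$ with $P(t_k-s)\ge p_0$;
3. at least $\nu TN/2$ potentiating pairs with the spikes $t_l$, $k-2N<l\le k-N$.

**Step 4: growth.** Let $t_j\le u<t_{j+1}$, where $j\ge6N$ by hypothesis. We may assume $(N-1)r>T$.

If $j+N\le k\le j+3N$, the spike in property 2 stores a perturbation of at least $1$. By (2.1), $y_k\ge c_1:=\rho p_0/(2\lambda_*)$.

If $k>j+3N$, properties 1 and 3 show that this spike stores at least
$$c_2K\min_{k-2N<l\le k-N}y_l,\qquad c_2=\frac{\nu Te^{-T/\tau}}{2\tau}.$$
Then $y_k$ is at least $c_1$ times this quantity. Neither $c_1$ nor $c_2$ depends on $K$, so we choose $K$ with $c_1c_2K\ge2$. Induction gives
$$y_k\ge c_12^{(k-j-3N)/(2N)}\qquad(j+N\le k\le j+n).$$

Finally, let $i\in F_{j+n}$. If $n\le3N$, then $\delta_i(v)\ge1$. Otherwise properties 1 and 3 give $\delta_i(v)\ge c\,2^{n/(2N)}$. Now apply (2.2). ∎

### 3.2. Extinction of all perturbations

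The horizon in Theorem 3.1 cannot be infinite. The proof exhibits an input pattern that sends all states to one state, as in coupling from the past [9].

**Theorem 3.2.** *(a) Let $w_{\min}>0$ and fix $u$. There is a random time $\sigma$, depending only on the input, with*
$$\mathbb E\sigma\le\exp\big(Cm\eta^{-1}\log(2/\eta)\big),$$
*such that the weights and output spikes after $u+\sigma$ do not depend on the state at time $u$. Moreover, $\mathbb A(u,v)=0$ for $v\ge u+\sigma$ whenever it is defined.*

*(b) Let $w_{\min}=0$ and fix the initial weights. Almost surely, either the neuron fires finitely often, or for every $u$ we have $\mathbb A(u,v)=0$ for all large $v$ for which it is defined.*

*Proof.* Suppose that the mean weight at a time $u_0$ is at least $a>0$. With $x_1,x_2,p_0$ as above, put
$$K_0=1+\Big\lceil\max\Big(\frac{e^{T/\tau}}\eta,\frac{\Upsilon+B}{ap_0}\Big)\Big\rceil,\qquad \varepsilon=\min\Big(x_2-x_1,\frac{\Upsilon}{2K_0w_{\max}\|P'\|_\infty}\Big).$$
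Consider the event that, during $(u_0,u_0+5T]$, the train $\xi_0$ is silent and every other input has exactly $K_0$ spikes, all in $(u_0+2T,u_0+2T+\varepsilon]$. Its probability is
$$e^{-5T(\nu+\nu_0)m}\big((\nu\varepsilon)^{K_0}/K_0!\big)^m. \tag{3.4}$$

On this event $V<\Upsilon$ throughout $[u_0+T,u_0+2T+\varepsilon]$. The volley therefore causes no depression, and it stores weights whose mean is at least $a$.

If the neuron had not fired by time $u_0+2T+x_2$, its potential would be at least $K_0ap_0-B>\Upsilon$. So it fires after the volley and within time $T$ of all of it. Every synapse then receives potentiation at least $K_0\eta e^{-T/\tau}>1$ and is clipped. At time $u_0+5T$ all weights equal $w_{\max}$, the window is empty, and every perturbation is zero.

For (a), take $a=w_{\min}$ and try successive blocks of length $5T$. The trials are independent, and (3.4) is at least $\exp(-Cm\eta^{-1}\log(2/\eta))$.

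For (b), note that each output spike has an excitatory spike in its window, because $\Upsilon>0$. Just after it, the mean weight is at least $a=\eta e^{-T/\tau}/m$. Start trials at output spikes at least $5T$ apart. By the strong Markov property, each succeeds with conditional probability (3.4). If there are infinitely many trials, infinitely many succeed. ∎

### 3.3. The exact criterion for a paced neuron

Let $w_{\min}>0$, $\nu_0=0$, $\mu=\nu\int P$ and $\Upsilon<\mu w_{\min}$. Fix $g,\zeta\in(0,r/4)$ with
$$\mu/g\ge16\nu Tw_{\max}\|P'\|_\infty,\qquad \mu(w_{\min}-\zeta/g)>\Upsilon.$$
Divide time into cycles of length $4T$, and measure the *phase* $x\in(-2T,2T]$ from the middle of the cycle.

The *paced neuron* has a periodic, nonnegative, $C^1$ inhibition $J$ such that:

- $J=\mu(w_{\max}-x/g)-\Upsilon$ on $\mathcal X=[-\zeta,g+\zeta]$;
- $J\ge\mu(w_{\max}+\zeta/g)-\Upsilon$ outside $[-\zeta,r/2]$;
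- $J$ equals a constant $J_*\ge16\nu Tw_{\max}\|P\|_\infty$ outside $[-T/4,T]$.

We need a standard uniform law of large numbers.

**Lemma 3.3.** *Let $\phi(\xi,x)$ depend on a Poisson process on a bounded interval and on a parameter $x$ in a compact subset of $\mathbb R^k$. Suppose that $|\phi|\le C(1+\#\xi)$ and that, for each $x$, $\phi$ is almost surely continuous at $x$. For each $\varepsilon>0$ there is $c>0$ such that, for large $m$, with probability at least $1-e^{-cm}$,*
$$\sup_x\Big|\frac1m\sum_i\phi(\xi_i,x)-\mathbb E\phi(\xi,x)\Big|\le\varepsilon.$$

*Proof.* By dominated convergence and compactness, finitely many balls cover the parameter set with $\mathbb E(\sup\phi-\inf\phi)\le\varepsilon/2$ on each. These suprema and infima have exponential moments. Apply Chernoff's bound to each of them. ∎

Call a cycle *regular* if it contains at most $8\nu Tm$ input spikes and
$$\Big|\frac1m\sum_i\sum_{s\in\xi_i}P(t-s)-\mu\Big|\le\frac{\mu\zeta}{2gw_{\max}}\quad\text{at all phases in }[-T,T].$$
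By Lemma 3.3, for large $m$ a cycle is irregular with probability at most $e^{-cm}$.

While all cycles are regular, the following holds whatever the weights. The potential is below threshold outside $(-\zeta,r/2)$. On $\mathcal X$ it increases with slope in $[\mu/(2g),3\mu/(2g)]$ until it reaches threshold, which it does before phase $g+\zeta$. The refractory period then extends past $r/2$. So cycle $n$ contains exactly one output spike, which is transversal, at a phase $x_n\in\mathcal X$. Its STDP window lies inside the cycle. In particular, the paced neuron meets the hypotheses of Theorem 3.1 on the output spikes.

Let $p$ and $q$ be the total potentiation and depression of a synapse in one cycle. Its update is
$$w\mapsto\max\big(w_{\min},\min(w_{\max},w+p)-q\big),\qquad \delta\mapsto\chi\delta+yd. \tag{3.5}$$
Here $\chi$ indicates that there is no clipping. The quantity $\tau d$ equals $p+q$ if there is no clipping, $q$ if there is only a ceiling event, and $0$ if there is a floor event. Thus $0\le d\le2/\tau$.

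Call a cycle *erasing* for a synapse if that synapse has more than $2e^{T/\tau}/\eta$ spikes at phases in $[-T/2,-T/4]$. This has some probability $\pi_0\in(0,1)$, and it forces $p>2$ for every output phase in $\mathcal X$.

For deterministic phases, the pairs $(p,q)$ are i.i.d. with a law that does not depend on the phases. Because of the erasing cycles, the weight recursion has a unique stationary solution $(w_n,\chi_n,d_n)_{n\in\mathbb Z}$. Define
$$\Gamma_l=g\,\mathbb E[d_0\chi_1\cdots\chi_{l-1}],\qquad R=\sum_{l\ge1}\Gamma_l.$$
The sequence $\Gamma_l$ is nonincreasing and at most $C(1-\pi_0)^{l-1}$. If $R>1$, let $\Lambda>0$ solve $\sum_l\Gamma_le^{-\Lambda l}=1$.

**Theorem 3.4.** *Consider the paced neuron, and fix $\eta,\beta$ and $\varepsilon>0$. There are $j_0,c,C$, which may depend on these three numbers, with the following property. Let $m$ be large, fix initial weights, and fix $j\ge j_0$. Write $\mathbb A_n=\mathbb A(4jT,4(j+n)T)$. With probability at least $1-\varepsilon$, for all $n\ge1$ with $j+n\le e^{cm}$:*

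1. *If $R>1$, then $ce^{(\Lambda-\varepsilon)n}\le\|\mathbb A_n\|_F\le Cme^{(\Lambda+\varepsilon)n}$.*
2. *If $R<1$, then $\|\mathbb A_n\|_F\le Cme^{-cn}$.*
3. *Whatever $R$ is, a second copy with the same input and any other fixed initial weights satisfies $m^{-1}\sum_i|w_i-w_i'|\le\varepsilon$ at the end of cycle $j+n$.*

*Proof.* Use superscripts for cycles. Put $P_i^n=\sum_{s\in\xi_i}P(t_n-s)$ and $\chi_i(k,n)=\prod_{k<l\le n}\chi_i^l$. Starting from the end of cycle $a$, equations (2.1) and (3.5) give
$$\delta_i^n=\delta_i^a\chi_i(a,n)+\sum_{a<k\le n}y_kd_i^k\chi_i(k,n),\qquad y_n=f_n+\sum_{l=1}^{n-a-1}\Gamma_{n,l}\,y_{n-l}, \tag{3.6}$$
where
$$f_n=\frac1{m\lambda_n}\sum_i\delta_i^a\chi_i(a,n-1)P_i^n,\qquad \Gamma_{n,l}=\frac1{m\lambda_n}\sum_id_i^{n-l}\chi_i(n-l,n-1)P_i^n.$$

**Concentration.** Fix $L$ and $\varepsilon'>0$. We claim that, for suitable $j_0$ and $c$, the following hold up to cycle $e^{cm}$ with probability at least $1-e^{-cm}$.

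- All cycles are regular.
- In any $l\le L$ consecutive cycles, the fraction of synapses with no erasing cycle is at most $2(1-\pi_0)^l$.
- For $n\ge j_0$ and $l\le L$, the numbers $\Gamma_{n,l}$, $m^{-1}\sum_id_i^n$ and $x_n$ are within $\varepsilon'$ of $\Gamma_l$, $\Gamma_1/g$ and $g(w_{\max}-\mathbb Ew_0)$, respectively.

The first two statements follow from the bound on irregular cycles, Chernoff's bound and a union bound.

For the third, restart every synapse from $w_{\min}$ at the end of cycle $n-j_0$, and regard the next $j_0$ phases as free parameters. Apply Lemma 3.3 to
$$d_i^{n-l}\chi_i(n-l,n-1)P_i^n,\qquad d_i^n,\qquad w_i^{n-1}P_i^n,\qquad w_i^{n-1}\sum_{s\in\xi_i}P'(t_n-s).$$
The continuity hypothesis holds because, at fixed phases, almost surely no input lies on a discontinuity of $W$ and no nonzero update lands exactly on a bound.

Whatever the phases, the four expectations are within $C(1-\pi_0)^{j_0-L-1}$ of $\mu\Gamma_l/g$, $\Gamma_1/g$, $\mu\mathbb Ew_0$ and $0$. The restarted values equal the true ones if the synapse has an erasing cycle among $n-j_0+1,\dots,n-L-1$. Each other synapse contributes at most $C$ times one plus its spike count in cycle $n$. By Chernoff's bound, their total contribution to the averages is arbitrarily small when $j_0$ is large.

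Hence $\lambda_n$ is close to $\mu/g$, and $\Gamma_{n,l}$ is close to $\Gamma_l$. The equation $V(t_n)=\Upsilon$ gives the estimate of $x_n$. This proves the claim. Let $\Omega_n$ be the event that its estimates hold through cycle $n$.

**Lower bound.** Let $R>1$, so that $\Gamma_1>0$. Choose $L$ and a small $\varepsilon'$ with
$$\sum_{l\le L}(\Gamma_l-\varepsilon')_+e^{-(\Lambda-\varepsilon)l}\ge1 .$$
Take $a=j$. Regularity gives $y_{j+1}\ge c$, and $y_n\ge(\Gamma_1-\varepsilon')y_{n-1}$ bounds the next $L$ terms from below. Induction in (3.6) gives $y_{j+n}\ge ce^{(\Lambda-\varepsilon)n}$. Finally, $\bar\delta^{j+n}\ge y_{j+n}(\Gamma_1/g-\varepsilon')$.

**Upper bounds.** Choose $\theta>1-\pi_0$ and $\gamma$ with $\sum_l\Gamma_l\theta^{-l}<\gamma<1$. If $R>1$, any $\theta>e^\Lambda$ is allowed. If $R<1$, some $\theta<1$ is allowed. Given $L$, take $\varepsilon'$ so small that $\sum_{l\le L}(\Gamma_l+\varepsilon')\theta^{-l}\le\gamma$.

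Let $a\ge j$ and $k\le L$. On $\Omega_{a+k}$, equation (3.6) yields
$$\sum_{l\le k}\theta^{-l}y_{a+l}\le(1-\gamma)^{-1}\sum_{l\le k}\theta^{-l}f_{a+l}.$$
In $f_{a+l}$, bound $\chi_i$ by the indicator that no erasing cycle occurs, and bound $P_i^{a+l}$ by a constant times the spike count. These bounds do not involve the output. With $\mathcal F_a$ denoting the history through cycle $a$, we get
$$\mathbb E[f_{a+l};\Omega_{a+k}\mid\mathcal F_a]\le C(1-\pi_0)^{l-1}\bar\delta^a,\qquad\text{hence}\qquad \mathbb E[y_{a+l};\Omega_{a+k}\mid\mathcal F_a]\le C\theta^l\bar\delta^a.$$
The first equation of (3.6) and the second statement of the claim now give
$$\mathbb E[\bar\delta^{a+k};\Omega_{a+k}\mid\mathcal F_a]\le C\theta^k\bar\delta^a,$$
with $C$ independent of $L$.

For any $\theta'>\theta$, choose $L$ with $C\theta^L\le\theta'^L$. Iterating gives $\mathbb E[\bar\delta^{j+n};\Omega_{j+n}]\le C\theta'^n$. For any $\theta''>\theta'$, Markov's inequality summed over $n$ gives $\bar\delta^{j+n}\le C\theta''^n$ throughout the range, with probability as close to one as desired. By (2.2), statements 1 and 2 follow.

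**Two copies.** Choose $k$ with $(1-\pi_0)^k\le\varepsilon/8$, and take $L\ge k$. Let $\phi(\xi,x,x')$ be the distance between two weights that start from $w_{\min}$ and run for $k$ cycles with the same input and with phase sequences $x$ and $x'$. Its mean is continuous and vanishes when $x=x'$.

After cycle $j_0$, the phases of the two copies differ by at most $2\varepsilon'$. For small $\varepsilon'$, Lemma 3.3 bounds the average of $\phi$ over the synapses by $\varepsilon/2$. The true distance equals $\phi$ for every synapse with an erasing cycle among the last $k$. The other synapses contribute at most $\varepsilon/4$. Increasing $j_0$ by $k$ proves statement 3. ∎

Since $\Gamma_l\le g\,\mathbb E(p+q)/\tau\le C\eta$, the equation for $\Lambda$ gives $e^\Lambda-1\le C\eta$, with $C$ independent of $\eta$ and $\beta$. So the rate in Theorem 3.1 has the optimal order.

### 3.4. Evaluating the criterion

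**Proposition 3.5.** *Let $\bar w(\theta)$ be the stationary mean weight in (3.5) when $(p,q)$ is replaced by $(e^\theta p,e^{-\theta}q)$. Then $R=(g/\tau)\,\bar w'(0)$. If $\beta=b\sqrt\eta$ with $b>0$ fixed, then*
$$\lim_{\eta\to0}R=\frac{g\,(1+e^{-T/\tau})}{\tau b^2}.$$

The proof borrows three ideas from queueing theory: Loynes' representation [7], Kingman's moment identity [6], and differentiation along a busy period [14].

*Proof.* By the chain rule, the derivative of the stationary weight at $\theta=0$ is almost surely
$$Y=\tau\sum_{l\ge0}d_{-l}\chi_{-l+1}\cdots\chi_0 .$$
Thus $R=(g/\tau)\mathbb EY$. For $|\theta|<\log2$, erasing cycles still erase. The weight is then Lipschitz in $\theta$, with constant twice the sum of $p+q$ from the last erasing cycle onwards. This constant is integrable, so $\mathbb EY=\bar w'(0)$.

For the limit, shift the weights to $[0,1]$. Without the ceiling, the stationary weight would be
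$$\tilde w_0=\max_{l\ge0}S_l,\qquad S_l=\sum_{-l<k\le0}(p_k-q_k).$$
Let $-A$ be the cycle of the last floor event of $\tilde w$. Then $\tilde w_0=S_A$. Put $\tilde Y=\sum_{-A<k\le0}(p_k+q_k)$.

By monotonicity $w\le\tilde w$, so $w$ also has a floor event at $-A$. Hence $0\le Y\le\tilde Y$. Equality $Y=\tilde Y$ holds unless $\tilde w_{k-1}+p_k>1$ for some $-A<k\le0$.

Take $\alpha=c\beta/\eta$ with $c$ small. Campbell's formula gives $\mathbb Ee^{\alpha(p-q)}\le e^{-c'\beta^2}$. Therefore
$$\mathbb P(A=l)\le\mathbb P(S_l\ge0)\le e^{-c'\beta^2l}.$$
The maximal inequality for the supermartingale $e^{\alpha S_l}$ gives $\mathbb P(\tilde w_{k-1}+p_k>1)\le Ce^{-\alpha}$. By Hölder's inequality,
$$\mathbb E(\tilde Y-Y)\le C\sum_l\eta l\,e^{-c'\beta^2l/4}(le^{-\alpha})^{1/4}\to0,$$
because $\alpha=cb/\sqrt\eta$.

It remains to compute $\mathbb E\tilde Y$. The function
$$\Psi(z)=\mathbb E\max_{l\ge0}\sum_{-l<k\le0}(zp_k-q_k)$$
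is convex. Since $l=A$ attains the maximum at $z=1$, the number $s_\eta=\mathbb E\sum_{-A<k\le0}p_k$ is a subgradient there. Also $\mathbb E\tilde Y=2s_\eta-\Psi(1)$.

Let $z=1+x\sqrt\eta$ with $x<b$ fixed. Put $X=zp-q$ and $\kappa_j=\nu\int_0^Te^{-js/\tau}ds$. Then
$$\mathbb EX=-(b-x)\kappa_1\eta^{3/2},\qquad \mathbb EX^2=(2\kappa_2+o(1))\eta^2.$$
Let $\hat w$ have the stationary law of $\hat w\mapsto(\hat w+X)_+$, independently of $X$, and let $Q=(\hat w+X)_-$. The law of $\hat w$ has exponential tails. Comparing first and second moments gives
$$\mathbb EQ=|\mathbb EX|,\qquad \Psi(z)=\frac{\mathbb EX^2-\mathbb EQ^2}{2|\mathbb EX|}.$$
Since $Q\le q$, we have $\mathbb EQ^2\le(\mathbb EQ\;\mathbb Eq^3)^{1/2}=O(\eta^{9/4})$. Thus
$$\eta^{-1/2}\Psi(1+x\sqrt\eta)\to\frac{\kappa_2}{\kappa_1(b-x)}.$$
By convexity, the subgradients at $x=0$ converge to the derivative of the limit, so $s_\eta\to\kappa_2/(\kappa_1b^2)$. Finally, $\Psi(1)\to0$ and $2\kappa_2/\kappa_1=1+e^{-T/\tau}$. ∎

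Take $b$ large, then $\eta$ small, then $m$ large. Theorem 3.4 gives decay, although $\eta=\beta^2/b^2$ and the second term of (3.1) is negligible. So the term $\beta^2$ is necessary up to a constant.

### 3.5. A neuron that fires selectively

Now let $\beta=0$. Put $\nu_*=\nu T/4$ and $\varepsilon=b\sqrt\eta$. Call a cycle *open* if the inputs together have at least $m(\nu_*+\varepsilon)$ spikes in the *gate interval*, which consists of the phases $[-T/2,-T/4]$.

The *gated neuron* uses the inhibition of the paced neuron in open cycles, and keeps $J=J_*$ in all other cycles.

**Theorem 3.6.** *There are $b,c,C>0$ such that the following holds for the gated neuron when $\eta\le c$ and $m\ge1/\eta$. Cycles are open independently with probability $\pi_1\ge ce^{-C\eta m}$. Start all weights at $w_{\max}$, and fix $j,n\ge1$ with $j+n\le e^{cm}$. Let $u$ and $v$ be the ends of the $j$th and $(j+n)$th open cycles. With probability at least $9/10$, the output up to time $v$ consists of one transversal spike per open cycle, and*
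$$\|\mathbb A(u,v)\|_F\le Cm\,e^{-\eta n}.$$

*Proof.* We take $b\ge1$ and assume that $\varepsilon$ is below a small constant. The constants in the proof do not depend on $b$, which is chosen last.

Stirling's formula gives the Poisson tail bound $\pi_1\ge ce^{-C\varepsilon^2m}$. An open cycle is therefore irregular with probability at most $e^{-cm}$. The expected number of cycles up to $v$ is $(j+n)/\pi_1$, so all of them are regular with probability at least $0.98$. On that event the output is as stated, and closed cycles change nothing.

We may thus study (3.5) over open cycles alone, using phase $0$ and $y=0$ in any irregular one. The inputs of these cycles are i.i.d., and expectations below refer to their law.

Let $U_i$ count the spikes of synapse $i$ in a cycle. Given the total counts inside and outside the gate interval, $U_i$ is binomial with success probability $1/m$. Totals above $8\nu Tm$ contribute at most $Ce^{-cm}/\pi_1$ to $\mathbb Ee^{4U_i}$, by Cauchy–Schwarz under the unconditioned law. Hence $\mathbb Ee^{4U_i}\le C$.

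**Drift.** Fix the weights at the start of the cycle. Let $Z_i(x)$ be the value of $p_i-q_i$ for output phase $x$, and let $Z_i$ be its value at the actual phase.

Let $x^{(i)}$ be the first phase in $\mathcal X$ at which the potential without synapse $i$ reaches threshold, or $g+\zeta$ if there is none. In a regular cycle, the slope bound places the actual phase within $CU_i/m$ of $x^{(i)}$. Then $|Z_i-Z_i(x^{(i)})|$ is at most $C\eta U_i^2/m$, plus $C\eta$ for each spike of $\xi_i$ within $CU_i/m$ of $x^{(i)}$ or $x^{(i)}\pm T$.

Condition on the other inputs and on the two counts of $\xi_i$. Its spikes then have bounded densities, so the expected number of such nearby spikes is at most $CU_i^2/m$. Irregular cycles contribute at most $C\eta e^{-cm}$. Thus
$$\mathbb E|Z_i-Z_i(x^{(i)})|\le C\eta/m.$$

Next condition only on the other inputs. Openness then imposes just a lower bound on the count $n_i$ of $\xi_i$ in the gate interval. Since $\int W=0$,
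$$\mathbb E[Z_i(x^{(i)})\mid\text{others}]=\overline W\,\big(\mathbb E[n_i\mid\text{others}]-\nu_*\big),$$
where $\overline W\ge\eta e^{-T/\tau}$ is the average of $W(x^{(i)}-\cdot)$ over the gate interval. The bracket is nonnegative, and by symmetry its mean is at least $\varepsilon$. As $1/m\le\eta$, we conclude that
$$\mathbb EZ_i\ge c_1\eta\varepsilon. \tag{3.7}$$

**Confinement near the ceiling.** We use an exponential drift function, as in [4]. Put $z_i=w_{\max}-w_i$ and $\alpha=c_2\varepsilon/\eta$, with $c_2$ small. Since $|\alpha Z_i|\le c_2\varepsilon U_i$, Taylor expansion and (3.7) give
$$\mathbb E\cosh(\alpha Z_i)\le1+Cc_2^2\varepsilon^2,\qquad \mathbb E\sinh(\alpha Z_i)\ge\tfrac12c_1c_2\varepsilon^2 .$$
In particular, $\mathbb Ee^{-\alpha Z_i}\le1-c_3\varepsilon^2$ with $c_3=c_1c_2/4$.

Let primes denote values after the cycle. Without a ceiling event, $0\le z_i'\le z_i-Z_i$. With one, $z_i'\le q_i$. In both cases
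$$\cosh(\alpha z_i')\le\cosh(\alpha z_i-\alpha Z_i)+\cosh(\alpha q_i)-1 .$$
The addition formula and the inequality $\sinh\ge\cosh-1$ on $[0,\infty)$ give
$$\mathbb E\cosh(\alpha z_i')\le(1-c_3\varepsilon^2)\cosh(\alpha z_i)+C\varepsilon^2.$$
Initially $z_i=0$. So $H=m^{-1}\sum_ie^{\alpha z_i}$ has expectation at most $C$ after every open cycle.

**Contraction.** Put $\Phi=m^{-1}\sum_i\delta_ie^{\alpha z_i}$, so that $\Phi\ge\bar\delta$. When $\chi_i=1$ we have $z_i'=z_i-Z_i$. In all cases,
$$d_i\le\eta U_i/\tau,\qquad e^{\alpha z_i'}\le e^{\alpha z_i+U_i},\qquad y\le\frac Cm\sum_k\delta_kU_k.$$
Substituting in (3.5) gives
$$\mathbb E[\Phi'\mid\text{past}]\le(1-c_3\varepsilon^2+C\eta H)\,\Phi.$$
Therefore
$$\Phi_{j+n}\exp\Big(c_3\varepsilon^2n-C\eta\sum_{j\le k<j+n}H_k\Big)$$
is a supermartingale in $n$, with initial mean $\mathbb EH_j\le C$. Apply Markov's inequality to it and to $\sum H_k$. With probability at least $0.98$,
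$$\bar\delta(v)\le C\exp\big((C_4-c_3b^2)\eta n\big)$$
for a constant $C_4$. Choose $b$ with $c_3b^2\ge C_4+1$ and apply (2.2). ∎

To compare with (3.1), take any $m\ge\eta^{-1}\log(1/\eta)$ and $j=n=\lceil2\eta^{-1}\log m\rceil$. With probability at least $0.99$, successive open cycles up to $v$ are at most $G=C\pi_1^{-1}\log n$ apart. This $G$ satisfies $\eta\ge c\log(G/\eta)/m$, and $\beta=0$. Yet Theorem 3.6 bounds the norm by $C/m$. So the second term of (3.1) is also necessary up to a constant.

## 4. Discussion

The growth found in [12] survives ceiling and floor events, and is exponential, under the hypotheses of Theorem 3.1. Within the model of Section 2, neither term of (3.1) nor the rate $\eta$ can be improved by more than a constant factor. For $w_{\min}>0$ and fixed $\eta$, this growth is a transient of length $e^{\Theta(m)}$.

The simulation in [12] has $\eta=0.01$ and $\beta=0.05$, so $\eta$ and $\beta^2$ are comparable. Our constants do not decide on which side of the threshold it lies.

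Growth of the Frobenius norm concerns infinitesimal perturbations. In the paced neuron with $R>1$ and many synapses, the norm grows exponentially while two copies stay close in mean weight distance. Large separations of the kind simulated in [12] therefore do not follow from the linear analysis alone.

Some gaps remain. At a bounded mean firing interval, Theorem 3.6 gives decay at $m=\lceil1/\eta\rceil$, while Theorem 3.1 needs a further logarithmic factor in $m$. Our two bounds on the lifetime differ in their dependence on $\eta$. The exact criterion is proved only for the paced neuron, and leaves the case $R=1$ open.
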